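\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newcommand{\eop}{\hfill $\square$\medskip}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\T}{{\cal T}}
\newcommand{\C}{{\cal C}}
\newcommand{\dom}{{\rm dom}}
\newcommand{\code}{{\rm code}}
\newcommand{\To}{\Rightarrow}

\title{Which--instances termination of chase, characterized}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We characterize the classes of finite databases that occur as the set of inputs on which chase terminates. More precisely, we fix an input signature and consider finite sets of Tuple Generating Dependencies, without constants or equality, which never write to the input relations and may use auxiliary relations, initially empty.

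For Oblivious and Semi-Oblivious Chase the possible termination sets are the unions of computable sequences of complements of Datalog queries. For Core Chase they are the r.e.\ classes closed under retracts. For Standard Chase there are three answers: the r.e.\ classes closed under subinstances, if all derivations must be finite; the $\Pi^1_1$ classes closed under retracts, if all fair derivations must be finite; and all r.e.\ classes closed under isomorphism, if one finite fair derivation is enough.

For the two oblivious versions the dependencies can be chosen so that termination does not depend on the initial content of the auxiliary relations.
\end{abstract}

\section{Introduction}

Chase extends a database, in the most general way possible, until it satisfies given constraints. It is the basic tool of data exchange and of query answering under constraints, and its main drawback is that it may run forever.

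The constraints we consider are Tuple Generating Dependencies (TGDs),
$$\Phi(\bar x,\bar y)\To\exists\bar z\;\Psi(\bar x,\bar z),$$
where the body $\Phi$ and the head $\Psi$ are nonempty conjunctions of atoms, without constants or equality. A {\em trigger} is a TGD together with a valuation that makes its body true. Applying it means creating new elements ({\em nulls}) for $\bar z$ and adding the head. A trigger is {\em active} if its head is not yet satisfied.\smallskip

The {\bf versions of chase} differ in which triggers they apply. Oblivious Chase applies each trigger once. Semi-Oblivious Chase [M09] applies one trigger for each TGD and each value of $\bar x$. Standard Chase applies only active triggers, so the order matters. We call a sequence of such applications a {\em derivation}. A {\em run} is a fair derivation, that is, one in which every trigger eventually ceases to be active. Each finite derivation extends to a run.

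The result of a run on $D$ is a {\em universal model}: it satisfies the TGDs, and it has a homomorphism, fixing the elements of $D$, into every model that contains $D$. About the last version, Core Chase, we only need to know that it terminates if and only if a finite universal model exists [DNR08].\smallskip

Termination for given TGDs and a given instance is undecidable [DNR08]. Most later work asks about termination on {\bf all instances}. Marnette [M09] showed that for the oblivious versions it suffices to test one instance, a single element on which every relation holds. Gogacz and Marcinkowski [GM14] call this element the {\em well of positivity}, and they prove that the test is undecidable. It remains so for single-head TGDs over binary signatures [BFO20]. All-instances termination is $\Pi^0_2$-complete for Core Chase and for the existence of a finite run [GO18], and $\Pi^1_1$-complete for the finiteness of all runs [CGLT25].

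If chase fails to terminate on the well, it may still terminate on every database one cares about. So we ask {\bf on which instances} it can terminate. Is there a set of TGDs whose chase terminates exactly on the 3-colorable graphs? On the planar graphs? On the cycles of prime length? The well works because termination of the oblivious versions passes from an instance to all instances that map into it homomorphically. Is this the only law that termination obeys, and what replaces it for the other versions?

The closest earlier work we know is [CGP22]. It gives a fixed set of TGDs for which the set of instances with terminating Semi-Oblivious Chase is undecidable, and shows that for guarded TGDs this set is in PTIME. Data-dependent sufficient conditions for termination appear in [MSL09].

Exact characterizations are known for a different question, namely what TGDs can {\em entail}. They express exactly the r.e.\ queries closed under homomorphisms [RT15]. If Standard Chase always terminates, they express exactly the decidable ones among these [BCKRT21]. If Semi-Oblivious Chase always terminates, they express exactly Datalog [M09], [ZZY15]. We prove theorems of this kind for termination itself.

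\subsection{Our contribution}

Fix a finite nonempty signature $\sigma$ of relations of positive arity. An {\em input} is a finite nonempty set $D$ of $\sigma$-atoms, and $\dom(D)$ is the set of its elements. A {\em class} is a set of inputs closed under isomorphism. A {\em program} is a finite set of TGDs, over any signature extending $\sigma$, with no relation of $\sigma$ in a head. A {\em Datalog query} is a program without existential variables and with a nullary predicate $Goal$. It accepts $D$ if $Goal$ is derived, and rejects $D$ otherwise.

Each program $\T$ has six {\em termination sets}, consisting of the inputs on which:\smallskip

\begin{tabular}{ll}
Obl$(\T)$, SObl$(\T)$:~~ & Oblivious, resp.\ Semi-Oblivious, Chase terminates;\\
All$(\T)$: & every derivation, fair or not, is finite;\\
Fair$(\T)$: & every run is finite;\\
Some$(\T)$: & some run is finite;\\
Core$(\T)$: & Core Chase terminates.
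\end{tabular}

\begin{thm}\label{eager}
The following are equivalent for a class $\C$:
\begin{itemize}
\item[(i)] $\C={\rm Obl}(\T)$ for some program $\T$;
\item[(ii)] $\C={\rm SObl}(\T)$ for some program $\T$;
\item[(iii)] there is a computable sequence $P_0,P_1,\ldots$ of Datalog queries such that $\C$ consists of the inputs rejected by at least one $P_m$.
\end{itemize}
Moreover, from the sequence in (iii) one can compute a single-head program, with one existential rule, such that for every finite instance $I$ over its whole signature either version of chase terminates on $I$ if and only if the $\sigma$-part of $I$ is empty or belongs to $\C$.
\end{thm}

The proof is in Section \ref{s-eager}. The undecidability theorem of [GM14], apart from its bound on arity, is the case where $\C$ is either empty or the class of all inputs.

A {\em subinstance} of $D$ is an input $D'\subseteq D$. It is a {\em retract} of $D$ if some homomorphism $D\to D'$ is the identity on $\dom(D')$. In Section \ref{s-lazy} we show:

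\begin{thm}\label{lazy}
Let $\C$ be a class. There is a program $\T$ with
\begin{itemize}
\item[(a)] $\C={\rm All}(\T)$ if and only if $\C$ is r.e.\ and closed under subinstances;
\item[(b)] $\C={\rm Core}(\T)$ if and only if $\C$ is r.e.\ and closed under retracts;
\item[(c)] $\C={\rm Fair}(\T)$ if and only if $\C$ is $\Pi^1_1$ and closed under retracts;
\item[(d)] $\C={\rm Some}(\T)$ if and only if $\C$ is r.e.
\end{itemize}
In (a), (b) and (d) single-head TGDs suffice.
\end{thm}

For example, the 3-colorable graphs and the planar graphs are termination sets in all four senses of Theorem \ref{lazy}, but not for Oblivious Chase (Subsection \ref{conseq}). The directed cycles of prime length are a termination set in senses (b), (c) and (d) only. The graphs with an even number of vertices are one in sense (d) only.

We also learn exactly when testing some inputs says something about another one. Write $D'\preceq D$ if $D'$ maps homomorphically to $D$ (for Obl and SObl), is isomorphic to a subinstance of $D$ (for All), to a retract of $D$ (for Core and Fair), or to $D$ itself (for Some).

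\begin{cor}
Fix one of the six notions, a set $\cal F$ of inputs and an input $D'$. Every program that terminates on all of $\cal F$ terminates on $D'$ if and only if $D'\preceq D$ for some $D\in\cal F$.
\end{cor}

\pf By the two theorems termination sets are closed downwards under $\preceq$. Conversely, the class $\{D: D'\not\preceq D\}$ is decidable and closed downwards, and for Obl and SObl it is the complement of a conjunctive query. So it is a termination set, and it omits $D'$.\eop

In particular, for Standard and Core Chase no finite set of inputs can play the role of the well.\smallskip

\noindent{\bf Scope.} Theorem \ref{lazy} is about inputs, so the auxiliary relations start empty. Unlike Theorem \ref{eager}, it says nothing about other instances. We do not try to minimize arities. Appendix D discusses the conventions.

\section{Techniques}

It is routine to make chase simulate a Turing machine on a word stored in the database. But our machine has to read an arbitrary unordered input, and TGDs cannot see that two elements differ, that an atom is missing, or that a list contains all the elements. Each termination notion recovers a different part of this information.\smallskip

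\noindent{\bf Drinking from the well, with a memory.} In [GM14] each null runs a private Datalog computation on the path of its ancestors, and gets a child only if this computation reaches the original instance. Theorem \ref{eager} builds on this idea. We replace the path by a tree whose edges are labeled with input elements. A null of depth $n$ then finds, among its cousins, all the $n$-tuples of input elements. It uses them as the memory of an alternating machine, and so one program can evaluate Datalog queries of unbounded arity.\smallskip

\noindent{\bf Listing subinstances and retracts.} Standard Chase can list elements without repetition, because a trigger that would repeat an element can be satisfied in advance [KMR19], [BCKRT21]. So it can list the subinstances of the input, and start an infinite branch for each one that is not in $\C$. This gives (a).

For (b) and (c) we observe that {\em not} being a retract of the input is a positive property of a subinstance. Chase can therefore prove it, and cut the branches of all the subinstances that are not retracts. In (c) the branches are cut by the emergency brakes of [KMR19], which we renew along a branch as in [CGLT25].\smallskip

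\noindent{\bf Flooding at a price.} If we may choose the order of execution, we can stop chase by a flooding rule, which satisfies all the dangerous triggers at once [GO18]. For (d) we make flooding available only after a null has been created, and we let this null cause trouble if it was created for a wrong reason.\smallskip

\noindent{\bf Example.} Let $\sigma=\{A\}$ and consider the rules:
\begin{itemize}
\item[(i)] $A(x),A(y)\To\exists z\;R(x,y,z)$
\item[(ii)] $R(x,y,z),A(u)\To R(u,u,u),F(u,u)$
\item[(iii)] $R(x,x,z)\To\exists z'\,F(z,z')$
\item[(iv)] $F(z,z')\To\exists z''\,F(z',z'')$
\end{itemize}
On $\{A(a),A(b)\}$ we apply (i) to $(a,b)$ and $(b,a)$, then (ii), and we have a model. On $\{A(a)\}$ the first step must apply (i) to $(a,a)$, and the null it creates needs an infinite $F$-path. So a finite run exists on an input but not on its retract.\smallskip

In the proof of (d) the null carries a complete description of the input, and any error in the description is punished in this way.\smallskip

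\noindent{\bf Notation.} As in [GM14], we write $Q_x(\bar y)$ for $Q(x,\bar y)$ when the atom belongs to the private computation of $x$. A Datalog rule with several head atoms abbreviates several single-head rules. The letter $R$ ranges over $\sigma$, and $r$ is its arity.

\section{Proof of Theorem \ref{eager}}\label{s-eager}

\subsection{Bounded depth is Datalog}

We first show that each of (i) and (ii) implies (iii), by the usual flattening of Skolem terms (cf.\ [M09], [ZZY15]).

Replace the existential variables of $\T$ by Skolem terms, over all body variables for Oblivious Chase and over $\bar x$ for Semi-Oblivious Chase. Input elements have depth 0, and a Skolem term is one deeper than its deepest argument (it has depth 1 if it has no arguments). Chase computes the least model of the resulting rules. It is infinite if and only if, for every $m$, this model contains a term of depth greater than $m$.

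The {\em shape} of a term is obtained by replacing each occurrence of an input element by a hole. There are finitely many shapes of depth at most $m$. The query $P_m$ has a predicate $Q_{\bar\tau}$ for each predicate $Q$ of $\T$ and each tuple $\bar\tau$ of such shapes, with one argument per hole. For $Q\in\sigma$ and trivial shapes this is $Q$ itself.

Take a rule of $\T$, assign such shapes to its body variables, and replace each variable by a tuple of variables, one per hole. Each head atom then gives a Datalog rule of $P_m$. If the atom contains a term of depth $m+1$, we use $Goal$ as the head instead. The first atom of chase with a term of depth greater than $m$ is derived from atoms without such terms. So $P_m$ accepts $D$ if and only if such a term appears, which gives (iii).

\subsection{The machine to be encoded}

Now let a sequence as in (iii) be given. We use alternating machines with counters $c_1,\ldots,c_k$ and a {\em memory} $f:\mathbb N\to\Delta$. A machine works on a finite, possibly empty, set $D$ of $\sigma$-atoms, and $\Delta\supseteq\dom(D)$ is a finite nonempty set. Each state $q$ carries one of the following instructions:
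\begin{enumerate}
\item accept;
\item go to $q'$ or to $q''$ (an existential choice);
\item go to $q'$ and to $q''$ (a universal choice);
\item increment $c_i$ and go to $q'$;
\item if $c_i=0$ go to $q'$, otherwise decrement $c_i$ and go to $q''$;
\item overwrite $f(c_1)$ with an existentially chosen element of $\Delta$ and go to $q'$;
\item check that $f(c_1)=f(c_2)$ and go to $q'$;
\item check that $R(f(c_1),\ldots,f(c_r))\in D$ and go to $q'$.
\end{enumerate}
A failed check rejects. A configuration $(q,\bar c,f)$ is {\em initial} if $q=q_0$ and $\bar c=\bar 0$.

For $n\geq1$, the {\em $n$-accepting} configurations form the least set which is closed under the usual rules of alternating acceptance and contains every configuration with some counter at least $n$. So an overflow counts as a success, and only the cells $f(0),\ldots,f(n-1)$ matter.

\begin{lemma}\label{machine}
From the sequence $P_0,P_1,\ldots$ one can compute a machine $M$ such that, for all $D$ and $\Delta$:
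\begin{itemize}
\item[(i)] if every $P_m$ accepts $D$, then all initial configurations are $n$-accepting for all $n$;
\item[(ii)] otherwise, for all large $n$, no initial configuration is $n$-accepting.
\end{itemize}
\end{lemma}

\pf $M$ keeps a number $m$ in a counter. In a loop, it chooses universally between incrementing $m$ and leaving the loop to evaluate $P_m$.

The evaluation is the familiar top-down one. Let $v$ bound the arities and the numbers of variables in the rules of $P_m$. The current atom, initially $Goal$, has its predicate stored in a counter and its arguments in cells $0,\ldots,v-1$. In one round $M$ chooses existentially a rule with this predicate in the head (if there is none, it loops in place). It overwrites cells $v,\ldots,2v-1$ with values for the variables of the rule, and checks that the head equals the current atom. Then it chooses a body atom universally. If this is a $\sigma$-atom, $M$ checks it and accepts. Otherwise it makes this atom the current one and starts a new round. A cell is copied by an overwrite followed by an equality check.

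The bookkeeping, including the computation of $P_m$, is done by terminating counter subroutines that clear their work counters. Their arguments are $m$ and indices of predicates, rules, atoms and variables of $P_m$. So throughout the evaluation of $P_m$ the counters are bounded by some $b(m)\geq m$. The evaluation has a finite accepting tree if and only if $Goal$ has a proof tree, that is, if and only if $P_m$ accepts $D$.

In case (i) the evaluations for $m<n$ accept, and the loop itself overflows. In case (ii), if $P_m$ rejects $D$, any $n>b(m)$ will do.\eop

\subsection{The program $\T_M$}

The only existential rule gives an element in $K$ one child for each label $a$:
\begin{itemize}
\item[(e)] $K(x),Dom(a)\To\exists z\;S(x,a,z)$
\end{itemize}
Both its body variables occur in the head, so the two versions of chase coincide on $\T_M$. The first Datalog rules compute the domain and the ancestors:
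\begin{itemize}
\item[(d0)] $R(a_1,\ldots,a_r)\To Dom(a_1),\ldots,Dom(a_r)$
\item[(d1)] $S(p,a,l)\To Up(l,p),N(l)$
\item[(d2)] $N(x)\To Anc_x(x)$;\qquad $Anc_x(y),Up(y,y')\To Anc_x(y')$
\end{itemize}
For a null $x$, the number $j$ is represented by the $j$-th ancestor of $x$. A memory is represented by a null $l$, whose $j$-th ancestor is labeled with the content of cell $j$. Read $V_x(y,l,a)$ as ``cell $y$ of $l$ holds $a$'', and $U_x(y,l,l')$ as ``$l$ and $l'$ agree outside cell $y$'':
\begin{itemize}
\item[(d3)] $N(x),S(p,a,l)\To V_x(x,l,a)$;\\
$V_x(y,p,a),Up(y,y'),Up(l,p)\To V_x(y',l,a)$
\item[(d4)] $N(x),Up(l,p),Up(l',p)\To U_x(x,l,l')$;\\
$U_x(y,p,p'),Up(y,y'),S(p,a,l),S(p',a,l')\To U_x(y',l,l')$
\end{itemize}
The atom $A^q_x(\bar y,l)$ says that the configuration with state $q$, counters $\bar y$ and memory $l$ is accepting. Its rules have the form
\begin{itemize}
\item[(d5)] $Anc_x(y_1),\ldots,Anc_x(y_k),N(l),\;\beta\;\To A^q_x(\bar y,l)$
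\end{itemize}
For each $q$ and $i$ there is an overflow rule, with $\beta=Dom(y_i)$. The other rules depend on the instruction of $q$, as follows, where $\bar y'$ is $\bar y$ with $y_i$ replaced by $y'$.
\begin{enumerate}
\item $\beta$ is empty;
\item one rule with $A^{q'}_x(\bar y,l)$ and one with $A^{q''}_x(\bar y,l)$;
\item $A^{q'}_x(\bar y,l),A^{q''}_x(\bar y,l)$;
\item $Up(y_i,y'),A^{q'}_x(\bar y',l)$;
\item one rule with $A^{q'}_x(\bar y,l)$, in which $y_i$ is the variable $x$,\\ and one with $Anc_x(y'),Up(y',y_i),A^{q''}_x(\bar y',l)$;
\item $U_x(y_1,l,l'),A^{q'}_x(\bar y,l')$;
\item $V_x(y_1,l,a),V_x(y_2,l,a),A^{q'}_x(\bar y,l)$;
\item $V_x(y_1,l,a_1),\ldots,V_x(y_r,l,a_r),R(a_1,\ldots,a_r),A^{q'}_x(\bar y,l)$.
\end{enumerate}
Finally, we say who may have children:
\begin{itemize}
\item[(d6)] $Dom(x)\To K(x)$;\qquad $A^{q_0}_x(x,\ldots,x,x)\To K(x)$
\end{itemize}

\begin{lemma}\label{correct}
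Let $I$ be a finite instance over the signature of $\T_M$, with $\sigma$-part $D$. Then $\T_M$-chase on $I$ terminates if and only if some $P_m$ rejects $D$.
\end{lemma}

The proof is in Appendix A. Every Datalog query rejects the empty instance, so the lemma completes the proof of Theorem \ref{eager}.

\subsection{Two consequences}\label{conseq}

\begin{cor}
Let $B$ be an input. The class of inputs with a homomorphism to $B$ is a termination set of (Semi-)Oblivious Chase if and only if its complement is defined by a Datalog query.
\end{cor}

\pf Take a sequence for this class as in (iii). Some $P_m$ rejects $B$, and so it rejects everything that maps to $B$. It rejects no other input. For the converse take a constant sequence.\eop

Non-3-colorability is not definable in Datalog [D98]. So the 3-colorable graphs are not such a termination set, although they form a decidable class closed under homomorphic preimages. The planar graphs fail already this closure condition.

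\begin{cor}
Let $\sigma$ consist of one binary relation. It is $\Pi^0_2$-complete whether the (Semi-)Oblivious Chase of a given program terminates on all acyclic inputs.
\end{cor}

\pf Membership is clear. Given an r.e.\ set $W$, let $t(m)$ be the number of its elements enumerated in $m$ steps, and let $P_m$ ask for a directed walk of length $t(m)+1$. Each acyclic input is rejected by some $P_m$ if and only if $W$ is infinite, which is a $\Pi^0_2$-complete property.\eop

\section{Proof of Theorem \ref{lazy}}\label{s-lazy}

The four ``only if'' statements are proved in Appendix B. Here we construct the programs. We say that an instance is {\em saturated} for some rules if none of their triggers is active. We often use the fact that a derivation which creates finitely many nulls is finite.

\subsection{Private computations}

Let $\Gamma=\{\#,0,1,\circ,\bullet\}$. For an input $B$ with $\dom(B)=\{1,\ldots,k\}$, let $\code(B)=\#^ku$, where the binary word $u$ tells, in a fixed lexicographic order, which $\sigma$-atoms over $\{1,\ldots,k\}$ belong to $B$. From now on $B$ is always such an input and $k=|\dom(B)|$. No code is a proper prefix of another one.

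Our programs build trees with a unary predicate $Root$ and ternary predicates $S^\gamma$, for $\gamma\in\Gamma$. An element $x$ of an instance is {\em clean}, with {\em word} $\gamma_1\ldots\gamma_n$ and {\em labels} $a_1,\ldots,a_n$, if there are distinct elements $x_0,\ldots,x_n=x$ such that:
\begin{itemize}
\item $Root(x_i)$ holds if and only if $i=0$;
\item the $S$-atoms whose last argument is one of the $x_i$ are exactly the atoms $S^{\gamma_i}(x_{i-1},a_i,x_i)$, for $1\leq i\leq n$.
\end{itemize}
The Datalog program $\T_{priv}$ begins with (d0) and the rules
\begin{itemize}
\item[(v1)] $Root(x)\To Node(x)$;\qquad $S^\gamma(y,a,x)\To Node(x)$
\item[(v2)] $Node(x)\To Pos_x(x),Max_x(x)$;\qquad $Pos_x(y),Root(y)\To Min_x(y)$
\item[(v3)] $Pos_x(z),S^\gamma(y,a,z)\To Pos_x(y),Succ_x(y,z),Let^\gamma_x(z),Val_x(z,a)$
\end{itemize}
The predicates defined by $\T_{priv}$ will not occur in the heads of any other rules.

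\begin{lemma}\label{private}
Given finitely many polynomial-time languages $L\subseteq\Gamma^*$, one can complete $\T_{priv}$ so that the following holds. Let $J$ be obtained by a derivation from an input $D$, and let $x$ be clean in $J$, with word $w$. Then, for the predicates listed below, the atoms about $x$ that are in $J$ or derivable from $J$ by $\T_{priv}$ are exactly:
\begin{itemize}
\item $Min_x(x_0)$, and $Succ_x(x_{i-1},x_i)$ and $Val_x(x_i,a_i)$ for $1\leq i\leq n$;
\item $L(x)$, if $w\in L$;
\end{itemize}
and, provided that $w$ begins with some $\code(B)$, with all indices in $\{1,\ldots,k\}$:
\begin{itemize}
\item $El_x(x_i)$, $Last_x(x_k)$, and $Neq_x(x_i,x_j)$ for $i\neq j$;
\item $Non^R_x(x_{i_1},\ldots,x_{i_r})$, if $R(i_1,\ldots,i_r)\notin B$;
\item $Match(x)$, if $i\mapsto a_i$ is a homomorphism from $B$ to $D$.
\end{itemize}
\end{lemma}

\pf For a clean $x$, rules (v1)--(v3) produce the successor structure of $w$, with its endpoints and letters, and with the labels attached. On structures with a successor relation and endpoints, Datalog with negated input atoms defines every polynomial-time relation [P85]. On word structures these negations are themselves definable in Datalog, from the order and the other letters. Adding the argument $x$ to all predicates of such programs gives everything except $Match$.

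For $Match$ we test that $w$ begins with a code. Then, for each $R$, we sweep through all $r$-tuples of positions in lexicographic order. One rule lets us pass a tuple which does not represent an $R$-atom of $B$; this is a polynomial-time property. Another rule lets us pass a tuple whose labels satisfy $R$. We derive $Match(x)$ when all sweeps are complete.\eop

\subsection{Constructing the arena: subinstances}\label{sub}

For $\gamma\in\{\#,0,1\}$ let $L^\gamma$ be the set of words $w$ such that $w\gamma$ is a prefix of a code. The program $\T_{sub}$ consists of $\T_{priv}$ and the following rules, with $\gamma\in\{\#,0,1\}$:
\begin{itemize}
\item[(b1)] $Dom(a)\To\exists x\;Root(x)$;\qquad $Dom(a)\To\exists s\;Sink(s)$
\item[(b2)] $Root(x)\To Early(x)$;\qquad $S^\gamma(y,a,x)\To Early(x)$
\item[(b3)] $Sink(s),Dom(a)\To S^\gamma(s,a,s)$
\item[(b4)] $Early(x),Val_x(y,a),Sink(s)\To S^\#(x,a,s)$
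\item[(b5)] $Min_x(y)\To Chk_x(y)$;\\
$Chk_x(y),Succ_x(y,z),Val_x(z,a),Sink(s),S^\#(x,a,s)\To Chk_x(z)$
\item[(b6)] $Early(x),Chk_x(x),L^\gamma(x),Sink(s),S^\gamma(s,a,s)\To\exists z\;S^\gamma(x,a,z)$
\end{itemize}
There is at most one root and at most one sink $s$. The root and the nulls created by (b6) are the {\em early nodes}. An early node {\em presents} a homomorphism $g:B\to D$ if its word is $\code(B)$ and its first $k$ labels are $g(1),\ldots,g(k)$.

The rules that we add to $\T_{sub}$ later derive no atoms of its predicates, except $S^\circ$- and $S^\bullet$-atoms whose last argument is not an early node. The next lemma holds for all these extensions.

\begin{lemma}\label{arena}
In every derivation from an input $D$:
\begin{itemize}
\item[(i)] early nodes are clean, and $Early$ holds only for early nodes and $s$;
\item[(ii)] in each early node the labels of the letters $\#$ are distinct, and there are finitely many early nodes;
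\item[(iii)] if the instance is saturated for $\T_{sub}$, then each injective homomorphism $B\to D$ is presented by an early node.
\end{itemize}
\end{lemma}

\pf The $S$-atoms derived by (b3) and (b4) end in $s$. Rule (b6) is never active for $x=s$, since its body then contains a witness. This gives (i).

When (b6) is applied at $x$, the atom $Chk_x(x)$ guarantees that $S^\#(x,a_i,s)$ is already present for every label $a_i$ of $x$. So a new letter $\#$ gets a new label. Hence words of early nodes are prefixes of codes with $k\leq|\dom(D)|$. A node has at most one child for each $\gamma$ and $a$, which gives (ii).

For (iii), follow $\code(B)$ from the root, with labels $g(1),\ldots,g(k)$ and then arbitrary ones. At each step the body of (b6) holds. The witness cannot be $s$, because $S^\gamma(x,a,s)$ holds here only when $\gamma=\#$ and $a$ is a label of $x$. So it is an early node.\eop

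\subsection{The case of all derivations}\label{all}

Let $\C$ be r.e., and fix a Turing machine that accepts $\code(B)$ if and only if $B\in\C$. Let $L^\circ$ consist of the words $\code(B)\circ^t$ such that the machine does not accept $\code(B)$ within $t$ steps. The program $\T_{all}$ is $\T_{sub}$ together with:
\begin{itemize}
\item[(a1)] $Sink(s),Dom(a)\To S^\circ(s,a,s)$
\item[(a2)] $L^\circ(x),Match(x),Sink(s),S^\circ(s,a,s)\To\exists z\;S^\circ(x,a,z)$
\end{itemize}
Rule (a2) is never active for $x=s$, so the nulls it creates are clean.

Assume that $\C$ is closed under subinstances. In an infinite derivation from $D$, rule (a2) creates infinitely many nulls. By K\"onig's Lemma there is an infinite $S^\circ$-branch starting at an early node. This node presents an injective homomorphism $B\to D$, and the machine never accepts $\code(B)$. So a subinstance of $D$ is not in $\C$, and $D\notin\C$.

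Conversely, let $D\notin\C$ and consider any run. Some early node presents an isomorphism $B\to D$. The body of (a2) holds at this node and at all its descendants, and $s$ is not an $S^\circ$-successor of any of them. So the run is infinite. Hence ${\rm All}(\T_{all})=\C$, which proves (a).

\subsection{Constructing the arena: retractions}

Let $x$ be clean, with a word beginning with $\code(B)$ and with distinct labels $a_1,\ldots,a_k$. We say that $x$ {\em splits} if there is a homomorphism $\rho:D\to B$ with $\rho(a_i)=i$ for all $i\leq k$. If $x$ presents $g$ and splits, then $g\rho$ shows that $g(B)$ is a retract of $D$. A node that presents an isomorphism splits, and so do its descendants.

\begin{lemma}\label{ret}
There is a set $\T_{ret}$ of single-head TGDs, with only new predicates in the heads, among them a unary $NoRet$, such that in every derivation $\T_{ret}$ creates finitely many nulls, and for every $x$ as above:
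\begin{itemize}
\item[(i)] if $x$ splits, then $NoRet(x)$ is never derived;
\item[(ii)] if $x$ does not split, then $NoRet(x)$ holds once the instance is saturated for $\T_{priv}\cup\T_{ret}$.
\end{itemize}
\end{lemma}

The rules perform a backtracking search for $\rho$. They are given, with the proof, in Appendix C.

\subsection{The case of Core Chase}

Let $\C$ be r.e.\ and closed under retracts. The program $\T_{core}$ is $\T_{all}\cup\T_{ret}$ with one more rule:
\begin{itemize}
\item[(c)] $NoRet(x),Dom(a),Sink(s)\To S^\circ(x,a,s)$
\end{itemize}

Let $D\in\C$. First apply all the rules except (a2) until none of them is active. By Lemmas \ref{arena} and \ref{ret} this takes finitely many steps. Then continue to a run in any way. Because of (c), rule (a2) can now be applied at an early node only if this node presents some $g:B\to D$ and splits. Then $B\in\C$, so the descendants of this node have bounded depth. The run is therefore finite, and its result is a finite universal model.

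Now let $D\notin\C$, and let $J$ be the result of any run. Take an early node that presents an isomorphism. By Lemma \ref{ret}(i), rule (c) applies neither to it nor to its descendants. So, as in Subsection \ref{all}, it lies on an infinite branch $x_0,x_1,\ldots$ of distinct nodes, with letters $\gamma_i$ and labels $a_i$. Here $x_0$ is the only root, and $x_i$ is the only $z$ with $S^{\gamma_i}(x_{i-1},a_i,z)$. By induction, every homomorphism $J\to J$ which fixes $\dom(D)$ fixes all the $x_i$. A finite universal model $U$ would give such a homomorphism $J\to U\to J$ with a finite range, which is impossible. This proves (b).

\subsection{The case of fair derivations}

Let $\C$ be $\Pi^1_1$ and closed under retracts. By Kleene's normal form [R67] there is a decidable predicate $\Theta$ such that $B\notin\C$ if and only if some infinite sequence $t_1,t_2,\ldots$ of natural numbers satisfies $\Theta(\code(B),t_1,\ldots,t_n)$ for all $n$. Fix an algorithm for $\Theta$.

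For $v\in\{\circ,\bullet\}^*$, call the word $\code(B)v$ {\em alive} if $v$ has no prefix $\circ^{t_1}{\bullet}\cdots\circ^{t_n}{\bullet}$ for which the algorithm refutes $\Theta(\code(B),t_1,\ldots,t_n)$ within $|v|$ steps. This is a polynomial-time property, and:
\begin{itemize}
\item[($*$)] $B\notin\C$ if and only if there is an infinite word over $\{\circ,\bullet\}$, with infinitely many letters $\bullet$, such that $\code(B)v$ is alive for each nonempty prefix $v$ of it.
\end{itemize}
In this subsection, for $\gamma\in\{\circ,\bullet\}$, let $L^\gamma=\{w: w\gamma\mbox{ is alive}\}$.

Each growing node $x$ will have two brakes, recorded by an atom $Br(x,p,q)$. The {\em long} brake $p$ is shared by a whole branch, and is pulled if the branch belongs to a node that does not split. The {\em short} brake $q$ is always pulled sooner or later, but each letter $\bullet$ replaces it by a new one. To pull a brake is to make it $Real$.

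Let $Wired^\gamma(x,a,p,q)$ abbreviate the conjunction
$$S^\gamma(x,a,p),\;Br(p,p,q),\;S^\gamma(x,a,q),\;Br(q,p,q).$$
The program $\T_{fair}$ is $\T_{sub}\cup\T_{ret}$ together with:
\begin{itemize}
\item[(f1)] $Early(x),Match(x)\To\exists p,q\;\;Own(x,p),Br(x,p,q),Real(x)$
\item[(f2)] $Br(x,p,q),Dom(a)\To Wired^\circ(x,a,p,q),Wired^\bullet(x,a,p,q)$
\item[(f3)] $Real(x),Br(x,p,q),L^\circ(x),Wired^\circ(x,a,p,q)$\\
\hspace*{25mm}$\To\exists z\;\;S^\circ(x,a,z),Br(z,p,q),Real(z)$
\item[(f4)] $Real(x),Br(x,p,q),L^\bullet(x),Wired^\bullet(x,a,p,q)$\\
\hspace*{25mm}$\To\exists z,q'\;\;S^\bullet(x,a,z),Br(z,p,q'),Real(z)$
\item[(f5)] $Br(x,p,q)\To Real(q)$
\item[(f6)] $Own(x,p),NoRet(x)\To Real(p)$;\qquad $Own(x,p),Sink(x)\To Real(p)$
\end{itemize}
The nulls created for $p$ are long brakes, those created for $q$ and $q'$ are short brakes, and those created for $z$ are {\em late nodes}.

\begin{lemma}\label{brakes}
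In every derivation:
\begin{itemize}
\item[(i)] in each atom $Br(x,p,q)$, $p$ is a long brake and $q$ is a short one; if $x$ is a brake then $x\in\{p,q\}$, and any other $x$ has at most one such atom;
\item[(ii)] a trigger of (f3) or (f4) is not active if its $p$ or its $q$ is $Real$;
\item[(iii)] each late node descends from an early node or from $s$, and in the first case it is clean;
\item[(iv)] a long brake becomes $Real$ only by (f6), and a short one only by (f5).
\end{itemize}
\end{lemma}

\pf Claims (i) and (iv) follow by inspecting the heads, as brakes are not $Early$ and (f1) is applied at most once to each $x$. For (ii), take the $Real$ brake as $z$, and $q$ as $q'$. The atoms of $Wired$ then supply the rest of the head. Both bodies contain $Real(x)$, so by (i) and (ii) these rules are never applied with a brake as $x$. Since the $S$-atoms of (f2) end in brakes, (iii) follows.\eop

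{\bf Suppose that some run on $D$ is infinite.} Rules other than (f3) and (f4) create finitely many nulls, so there are infinitely many late nodes. By Lemma \ref{brakes}(i), a node has at most one child for each letter and label. So there is an infinite branch of late nodes below some $x$, which is an early node or $s$.

All nodes of this branch have the same long brake $p$, and $Own(x,p)$ holds. By Lemma \ref{brakes}(ii), $p$ never becomes $Real$. By fairness and (f6), $x\neq s$ and $NoRet(x)$ is never derived. So $x$ presents some $g:B\to D$, and it splits by Lemma \ref{ret}(ii).

If the branch had finitely many letters $\bullet$, almost all its nodes would share a short brake. By fairness and (f5) this brake would become $Real$, and the branch would stop. So ($*$) gives $B\notin\C$. As $g(B)$ is a retract of $D$, we get $D\notin\C$.\smallskip

{\bf Suppose that $D\notin\C$.} Take $B$ isomorphic to $D$, and a word $\circ^{t_1}{\bullet}\circ^{t_2}{\bullet}\cdots$ given by ($*$). Saturate the instance for $\T_{sub}$, choose an early node $x$ presenting an isomorphism $B\to D$, and apply (f1) to it. The long brake $p$ of $x$ will never be $Real$, by Lemmas \ref{ret}(i) and \ref{brakes}(iv).

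We grow a branch from $x$ in stages. At the start of each stage the tip of the branch is $Real$ and has no late children, and its short brake $q$ is not $Real$. In stage $j$ we do the following.
\begin{enumerate}
\item Let $Z$ be the finite set of all triggers that exist at this moment.
\item Extend the branch by $\circ^{t_j}\bullet$, with any labels, using only $\T_{priv}$ and (f2)--(f4). The bodies can be derived, as the words are alive. The triggers are active, as the only $S^\circ$- and $S^\bullet$-successors of the current tip are $p$ and $q$, and neither is $Real$.
\item Go through $Z$ and apply each trigger that is still active.
\end{enumerate}
No trigger in $Z$ mentions the new tip or its new short brake, so the next stage can start. Every trigger belongs to $Z$ at some stage, so we have built an infinite run. This proves (c).

\subsection{The case of one finite run}

Let $\C$ be any r.e.\ class, with a Turing machine as in Subsection \ref{all}. Let $L$ consist of the words $\code(B)\circ^t$ such that the machine accepts $\code(B)$ in exactly $t$ steps. No word of $L$ is a proper prefix of another one. Let $Cert(x)$ abbreviate $L(x),Match(x)$.

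The program $\T_{some}$ contains $\T_{priv}$, but not the rest of $\T_{sub}$. It grows a full tree, which can be flooded once a certificate has been found ($\gamma$ ranges over $\Gamma$):
\begin{itemize}
\item[(s1)] $Dom(a)\To\exists x\;Root(x)$;\qquad $Node(x),Dom(a)\To\exists z\;S^\gamma(x,a,z)$
\item[(s2)] $Cert(x)\To\exists s\;Sink(s)$
\item[(s3)] $Sink(s),Node(x),Dom(a)\To S^\gamma(x,a,s),Mem(s,a,s),F(s,s)$
\end{itemize}
A doomed element needs an endless $F$-walk:
\begin{itemize}
\item[(s4)] $Doom(y)\To\exists z\;F(y,z)$;\qquad $F(y,z)\To Doom(z)$
\end{itemize}
The remaining rules punish a certificate which repeats an element, omits an atom, or omits an element:
\begin{itemize}
\item[(s5)] $Cert(x),Neq_x(y,y'),Val_x(y,a),Val_x(y',a)\To Doom(x)$
\item[(s6)] $Cert(x),Non^R_x(\bar y),Val_x(y_1,a_1),\ldots,Val_x(y_r,a_r),R(\bar a)\To Doom(x)$
\item[(s7)] $Sink(s),El_x(y),Val_x(y,a)\To Mem(x,a,s)$
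\item[(s8)] $Cert(x),Dom(a)\To\exists z\;Mem(x,a,z)$;\qquad $Mem(x,a,z)\To Doom(z)$
\end{itemize}

Let $D\in\C$, and let $g:B\to D$ be an isomorphism. Create the root and a single branch, which spells the word $\code(B)\circ^t$ of $L$ and whose first $k$ labels are given by $g$. Derive $Cert(x)$ for its last node $x$, create $s$, and saturate for the Datalog rules. The nodes of the branch stay clean, so $Cert$ holds only for $x$ and possibly $s$. As $g$ is an isomorphism, only $s$ is doomed, and $Mem(x,a,s)$ holds for each $a\in\dom(D)$. So the root and $s$ witness all existential triggers, and we have a finite run.

Conversely, consider the result of a finite run on $D$. A sink $s$ was created, since otherwise the youngest node would violate (s1). It was created from $Cert(x)$ for some node $x$. At that time all nodes were clean, and $x$ stays clean, because later $S$-atoms end in $s$ or in new nulls. So the word of $x$ begins with $\code(B)$ for some $B\in\C$, and its labels give a homomorphism $g:B\to D$.

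No element other than $s$ is doomed. Indeed, the $F$-successor of the youngest such element would have been created by (s4), and so it would be younger, doomed and different from $s$. Hence $g$ is injective by (s5), and it reflects atoms by (s6). By (s8), $Mem(x,a,s)$ holds for every $a\in\dom(D)$. This atom can only come from (s7), so $g$ is onto. Thus $D$ is isomorphic to $B$, and $D\in\C$. This proves (d).\eop

\section{References}

{\small
\noindent[BFO20] B. Bednarczyk, R. Ferens, P. Ostropolski-Nalewaja, {\em All-instances oblivious chase termination is undecidable for single-head binary TGDs}; IJCAI 2020.

\noindent[BCKRT21] C. Bourgaux, D. Carral, M. Kr\"otzsch, S. Rudolph, M. Thomazo, {\em Capturing homomorphism-closed decidable queries with existential rules}; KR 2021.

\noindent[CGP22] M. Calautti, G. Gottlob, A. Pieris, {\em Non-uniformly terminating chase: size and complexity}; PODS 2022.

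\noindent[CGLT25] D. Carral, L. Gerlach, L. Larroque, M. Thomazo, {\em Restricted chase termination: you want more than fairness}; Proc. ACM Manag. Data 3(2), Article 109, 2025.

\noindent[D98] A. Dawar, {\em A restricted second order logic for finite structures}; Information and Computation 143(2), 1998.

\noindent[DNR08] A. Deutsch, A. Nash, J. Remmel, {\em The chase revisited}; PODS 2008.

\noindent[GM14] T. Gogacz, J. Marcinkowski, {\em All--instances termination of chase is undecidable}; ICALP 2014.

\noindent[GMP20] T. Gogacz, J. Marcinkowski, A. Pieris, {\em All-instances restricted chase termination}; PODS 2020.

\noindent[GO18] G. Grahne, A. Onet, {\em Anatomy of the chase}; Fundamenta Informaticae 157(3), 2018.

\noindent[KMR19] M. Kr\"otzsch, M. Marx, S. Rudolph, {\em The power of the terminating chase}; ICDT 2019.

\noindent[M09] B. Marnette, {\em Generalized schema-mappings: from termination to tractability}; PODS 2009.

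\noindent[MSL09] M. Meier, M. Schmidt, G. Lausen, {\em On chase termination beyond stratification}; Proc. VLDB Endowment 2(1), 2009.

\noindent[P85] C. H. Papadimitriou, {\em A note on the expressive power of Prolog}; Bulletin of the EATCS 26, 1985.

\noindent[R67] H. Rogers, {\em Theory of Recursive Functions and Effective Computability}; McGraw-Hill, 1967.

\noindent[RT15] S. Rudolph, M. Thomazo, {\em Characterization of the expressivity of existential rule queries}; IJCAI 2015.

\noindent[ZZY15] H. Zhang, Y. Zhang, J.-H. You, {\em Existential rule languages with finite chase: complexity and expressiveness}; AAAI 2015.
\par}

\section{Appendix A. Proof of Lemma \ref{correct}}

All atoms below are atoms of the result of chase on $I$. Call the elements of $I$ {\em constants}, and let $\Delta$ be the set of elements satisfying $Dom$. It consists of constants and contains $\dom(D)$. If it is empty, then $D$ is empty and (e) is never applied. So assume that $\Delta\neq\emptyset$.

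Each null $l$ is the last argument of exactly one atom $S(p,a,l)$. We call $p$ its parent and $a\in\Delta$ its label. Constants have depth 0, and a null is one deeper than its parent. Let $l^j$ be the $j$-th ancestor of $l$, with $l^0=l$. For $j$ smaller than the depth of $l$, let $f_l(j)$ be the label of $l^j$.

The instance $I$ may contain arbitrary atoms, but none of them mentions a null. So if $S(p,a,l)$ or $Up(l,p)$ holds, and one of $p,l$ is a null, then $l$ is a null and $p$ is its parent.

Fix a null $x$ of depth $n$. By induction, in each atom $Anc_x(y)$, $V_x(y,\cdot,\cdot)$ or $U_x(y,\cdot,\cdot)$ the element $y$ is a constant or one of $x^0,\ldots,x^{n-1}$. Hence:
\begin{itemize}
\item[($\dagger$)] if such a $y$ satisfies $Up(y,x^j)$ with $j<n$, then $j\geq1$ and $y=x^{j-1}$.
\end{itemize}
We write $x^{\bar c}$ for $(x^{c_1},\ldots,x^{c_k})$.

\begin{lemma}\label{sound}
Let $n\geq2$, let $l$ be a null of depth $n$, and let all $c_i\leq n-1$. If $A^q_x(x^{\bar c},l)$ holds, then $(q,\bar c,f_l)$ is $(n-1)$-accepting.
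\end{lemma}

\pf Let $j\leq n-2$, and let $u$ be a null of depth at least $j+2$. We claim that:
\begin{itemize}
\item $V_x(x^j,u,a)$ implies $f_u(j)=a$;
\item $U_x(x^j,u,u')$ implies that $u'$ has the same depth as $u$, and that $f_u$ and $f_{u'}$ agree outside $j$.
\end{itemize}
For $j=0$, by ($\dagger$), the atom comes from the first rule of (d3) or (d4). The parent of $u$ is a null, so $u'$ is a sibling of $u$ or $u$ itself, and both claims hold. For $j>0$ the atom comes from the second rule, with $y=x^{j-1}$ by ($\dagger$). We apply the claims for $j-1$ to the parent of $u$.

Now use induction on the derivation of $A^q_x(x^{\bar c},l)$. If some $c_i=n-1$, there is nothing to prove. Otherwise all $c_i\leq n-2$. The last rule used is not an overflow rule, because the $x^{c_i}$ are nulls. So it is a rule for the instruction of $q$. In an increment $y'=x^{c_i+1}$. In a successful zero test $c_i=0$. In a decrement $c_i\geq1$ and $y'=x^{c_i-1}$, by ($\dagger$). The atoms of $V$ and $U$ have their intended meaning by the claims above. So in each case the rule describes a legal step of $M$, and the induction hypothesis applies to the $A$-atoms in its body.\eop

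\begin{lemma}\label{complete}
Let $a_0\in\Delta$, and suppose that $a_0$ and all its descendants of depth less than $n$ satisfy $K$. Let $x$ and $l$ be descendants of $a_0$ of depth $n$, and let all $c_i\leq n$. If $(q,\bar c,f_l)$ is $n$-accepting, then $A^q_x(x^{\bar c},l)$ holds.
\end{lemma}

\pf The tree below $a_0$ is complete to depth $n$. So for $j<n$ we have $V_x(x^j,l,f_l(j))$. Also, for each $a\in\Delta$ there is a descendant $l'$ of $a_0$, of depth $n$, such that $U_x(x^j,l,l')$ holds and $f_{l'}$ is $f_l$ with cell $j$ set to $a$.

Use induction on the definition of $n$-acceptance. If some $c_i=n$, then $x^{c_i}=a_0$ and the overflow rule applies. Otherwise the rule for the instruction of $q$ applies.\eop

Suppose that some $P_m$ rejects $D$. By Lemmas \ref{machine}(ii) and \ref{sound}, no null of sufficiently large depth satisfies $K$. Each element has at most $|\Delta|$ children, so chase terminates.

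Suppose that every $P_m$ accepts $D$, and take $a_0\in\Delta$. By (d6), Lemmas \ref{machine}(i) and \ref{complete}, and induction on depth, $a_0$ and all its descendants satisfy $K$. So chase does not terminate.\eop

\section{Appendix B. The upper bounds in Theorem \ref{lazy}}

Some$(\T)$ is r.e., since we can search for a finite run. Core$(\T)$ is r.e., since we can execute Core Chase. Up to the names of nulls, the derivations from $D$ form a finitely branching tree, so All$(\T)$ is r.e.\ by K\"onig's Lemma. Being an infinite run is an arithmetical property of a sequence, so Fair$(\T)$ is $\Pi^1_1$, as noted in [CGLT25].

If $D'\subseteq D$, then each derivation from $D'$ can be repeated from $D$. Its triggers stay active, because the additional atoms are $\sigma$-atoms and heads contain none. So All$(\T)$ is closed under subinstances.

From now on let $D'$ be a retract of $D$, by a homomorphism $\rho$.

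\begin{lemma}
If $D$ has a finite universal model, then so does $D'$.
\end{lemma}

\pf Let $U$ be a finite universal model for $D$, and let $J$ and $J'$ be results of runs on $D$ and $D'$. As $J'$ satisfies $\T$, the map $\rho$ extends, step by step, to a homomorphism $J\to J'$. Composing it with $U\to J$ gives $h:U\to J'$ which fixes $\dom(D')$. As $U$ is a model containing $D'$, there is also $h':J'\to U$ which fixes $\dom(D')$.

Since $U$ is finite, some positive power $e$ of $h'h$ is idempotent. The instance $e(U)\subseteq U$ is finite and contains $D'$. It satisfies $\T$: a trigger in $e(U)$ has witnesses in $U$, and $e$ moves them into $e(U)$ without moving the trigger. Finally $h$ maps $e(U)$ to $J'$, so $e(U)$ is universal for $D'$.\eop

\begin{lemma}
If there is an infinite run on $D'$, then there is one on $D$.
\end{lemma}

\pf Let $D'=J_0\subset J_1\subset\cdots$ be an infinite run, whose nulls are not elements of $D$. We build a derivation from $D$. Together with its current instance $I$ we keep a number $n$ with $J_n\subseteq I$, and an extension of $\rho$ to a homomorphism $I\to J_n$ which is the identity on the elements of $J_n$. Initially $I=D$ and $n=0$. There are two kinds of moves.

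{\em Copy.} The trigger that leads from $J_n$ to $J_{n+1}$ is active in $I$, since $\rho$ would turn witnesses in $I$ into witnesses in $J_n$. Apply it with the same nulls, extend $\rho$ by the identity, and increment $n$.

{\em Serve a trigger $\tau$ of $I$.} Its image $\rho(\tau)$ is a trigger in $J_n$, so by fairness it has witnesses in some $J_m$. Copy until $n\geq m$. If $\tau$ is still active, apply it, using nulls that occur in no $J_i$. Let $\rho$ send these nulls to the witnesses of $\rho(\tau)$.

Alternate between a copy move and serving an oldest trigger not yet served. The resulting derivation is infinite and fair.\eop

\section{Appendix C. Proof of Lemma \ref{ret}}

The first group of rules builds the sets of pairs of input elements. It follows the set construction of [KMR19] and [BCKRT21].
\begin{itemize}
\item[(p1)] $Dom(a)\To\exists e\;Empty(e)$
\item[(p2)] $Empty(l)\To Set(l)$;\qquad $Ins(l,c,d,l')\To Set(l'),Ins(l',c,d,l')$
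\item[(p3)] $Ins(l,c,d,l'),Ins(l,c',d',l)\To Ins(l',c',d',l')$
\item[(p4)] $Empty(e),Set(l)\To Sub(e,l)$;\\
$Sub(u,l),Ins(u,c,d,v),Ins(l,c,d,l)\To Sub(v,l)$
\item[(p5)] $Sub(l,l),Dom(c),Dom(d)\To\exists l'\;Ins(l,c,d,l')$
\end{itemize}
Put $[e]=\emptyset$ for the null created by (p1), and $[l']=[l]\cup\{(c,d)\}$ for a null created by (p5). By induction on the derivation:
\begin{itemize}
\item every atom $Ins(l,c,d,l')$ satisfies $[l']=[l]\cup\{(c,d)\}$;
\item if $Sub(u,l)$ is present, then so is $Ins(l,c,d,l)$ for each $(c,d)\in[u]$.
\end{itemize}
So (p5) is active only when $(c,d)\notin[l]$. It is applied at most once for each $l,c,d$, and hence finitely often.

In a saturated instance (p2) and (p3) give $Ins(l,c,d,l)$ for all $(c,d)\in[l]$. Then (p4), followed along the ancestors of $l$, gives $Sub(l,l)$. So for all $l,c,d$ there is an $l'$ with $Ins(l,c,d,l')$.

The second group of rules is the search:
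\begin{itemize}
\item[(n1)] $Neq_x(y,y'),Val_x(y,c),Val_x(y',d),Ins(l,c,d,l)\To Bad_x(l)$
\item[(n2)] $Non^R_x(\bar y),R(\bar c),\bigwedge_{j\leq r}\big(Val_x(y_j,d_j),Ins(l,c_j,d_j,l)\big)\To Bad_x(l)$
\item[(n3)] $Min_x(y),Set(l),Dom(c)\To Try_x(l,c,y)$
\item[(n4)] $Try_x(l,c,y),Succ_x(y,z),Val_x(z,d),Ins(l,c,d,l'),Bad_x(l')$\\
\hspace*{25mm}$\To Try_x(l,c,z)$
\item[(n5)] $Try_x(l,c,y),Last_x(y)\To Bad_x(l)$
\item[(n6)] $Bad_x(e),Empty(e)\To NoRet(x)$
\end{itemize}

Suppose that $x$ splits, by a homomorphism $\rho$. Call $l$ {\em faithful} if $[l]$ is contained in the graph of $c\mapsto a_{\rho(c)}$. Consider the first atom $Bad_x(l)$ derived for a faithful $l$. It does not come from (n1), since $\rho(a_i)=i$ and the labels $a_1,\ldots,a_k$ are distinct. It does not come from (n2), since $\rho$ is a homomorphism. If it comes from (n5), then for some $c$ and each $i\leq k$ an atom $Bad_x(l')$ with $[l']=[l]\cup\{(c,a_i)\}$ was derived earlier. For $i=\rho(c)$ this $l'$ is faithful, a contradiction. As $e$ is faithful, $NoRet(x)$ is never derived.

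Suppose that $x$ does not split, and that the instance is saturated. We show that $Bad_x(l)$ holds whenever $[l]$ is the graph of a partial function from $\dom(D)$ to $\{a_1,\ldots,a_k\}$, by downward induction on the size of $[l]$. If the function is total, write it as $c\mapsto a_{\rho(c)}$. Either $\rho(a_i)\neq i$ for some $i$ and (n1) applies, or $\rho$ is not a homomorphism and (n2) applies. If the function is undefined at some $c$, then rules (n3)--(n5) apply by the induction hypothesis. For $l=e$ we get $NoRet(x)$.\eop

\section{Appendix D. Heads and auxiliary relations. Discussion}

Multi-head TGDs cannot be avoided in Theorem \ref{lazy}(c). The Fairness Theorem of [GMP20] says that, for single-head TGDs, if there is an infinite derivation from $D$ then there is a fair one. So ${\rm Fair}(\T)={\rm All}(\T)$ for single-head programs, and these sets are described by (a).

In Appendix B we used the assumption that heads contain no relation of $\sigma$ only for closure under subinstances. So (b), (c) and (d) remain true without it. Claim (a) does not: the rule $E(x,y)\To\exists z\,E(y,z)$ terminates on a directed triangle, but not on one of its edges. We do not know which classes are of the form All$(\T)$ when $\T$ may write to its input.

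We also leave open whether the programs of Theorem \ref{lazy} can be made insensitive to the initial content of their auxiliary relations, as $\T_M$ is.

\end{document}
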